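\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Distributed Stochastic Subgradient Iterates for Convex Sums of Finite Maxima: A Step-Size Threshold of $2/3-\Theta(1/d)$ under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every agent's cost is a finite maximum of smooth functions, bounded runs of the decentralized stochastic subgradient method with square summable, nonsummable step sizes have only stationary limit points. We ask when the iterates themselves converge. We assume that the sum of the costs is convex and grows quadratically away from a solution set of dimension $d$, and that the noise is a bounded martingale difference. With step sizes of order $k^{-a}$, a single agent then needs only $a>1/2$.

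We prove that on every network that does not average exactly, the critical exponent is $2/3-\Theta(1/d)$. Bounded runs converge almost surely if $2/3-1/(90d+42)<a<1$. If $1/2<a<2/3-4/(9d-3)$, they can oscillate forever under a noise whose amplitude depends on the past.
\end{abstract}

\section{Introduction}
Suppose that $n\ge2$ agents, placed at the nodes of a connected undirected graph, wish to solve
\begin{equation}\label{eq:P}
\min_{\theta\in\R^m} F(\theta):=\sum_{i=1}^n f_i(\theta),\qquad f_i=\max_{j\in\mathcal C_i}f_{i,j},
\end{equation}
where the pieces $f_{i,j}$ are smooth and agent $i$ sees only noisy subgradients of $f_i$. Kungurtsev~\cite{K} studied the decentralized stochastic subgradient method for this problem. His conclusion is that, for square summable and nonsummable step sizes, every limit point of a bounded run is stationary.

We study whether this can be improved to convergence of the iterates. For nonconvex $F$ even centralized gradient methods may fail to converge~\cite{AMA}. To isolate the effect of the network we therefore take $F$ convex, with quadratic growth. The individual $f_i$ remain nonsmooth and nonconvex.

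The question turns on one step in the proof of~\cite[Theorem 2]{K}, where the agents are taken to share their active pieces with the mean iterate asymptotically. If they did so at every iteration, a consensus error $\delta$ would bias the total subgradient by $O(\delta)$, and square summability would suffice. We shall see that the active pieces can differ on a positive fraction of the iterations, and that the bias can have order $\sqrt\delta$. How far this bias can carry the iterates depends on the geometry of the solution set.

\subsection{Related works}
Stationarity results for nonsmooth nonconvex decentralized problems have since been proved in~\cite{SMPK}, in~\cite{CGS} for weakly convex costs, and in~\cite{ZXL} for path-differentiable costs. Convergence of the iterates under square summable step sizes is known when each $f_i$ is convex~\cite{RNV}. The closest work is that of Gade and Vaidya~\cite{GV}, who prove it for a convex sum of nonconvex functions with Lipschitz gradients, in a deterministic constrained setting. Last-iterate rates for a strongly convex nonsmooth sum, for which $d=0$, are given in~\cite{WYDW}.

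Nonconvergent centralized sequences are constructed in~\cite{RZ,Kong}. No centralized example can combine a convex objective that has a minimizer, bounded unbiased noise and square summable step sizes, because of the supermartingale theorem of~\cite{RS}.

Three of our devices are adapted from other fields. The volume packing in Lemma~\ref{lem:walk} is in the spirit of cap coverings of convex bodies~\cite{ELR}. The repeated insertion of loops in Lemma~\ref{lem:route} is familiar from convex integration~\cite{G}. The feedback rule in Theorem~\ref{th:lower} is a form of extremal shift~\cite{KS}.

\subsection{Contributions}
Consider finite maxima whose sum is convex with quadratic growth, bounded martingale difference noise, and step sizes $(k+k_0)^{-a}$ with $1/2<a<1$. Let $a_d$ be the least exponent above which bounded runs always converge almost surely when the solution set has dimension at most $d\ge1$. For every mixing matrix other than exact averaging we prove
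\begin{equation}\label{eq:main}
\frac23-\frac4{9d-3}\ \le\ a_d\ \le\ \frac23-\frac1{90d+42}.
\end{equation}
The lower bound shows that the step-size condition of~\cite{K} does not give convergence of the iterates, even in this favorable class. For $d=4$ our example already covers all $1/2<a<4/7$. The upper bound passes the exponent $2/3$, at which the bias stops being summable. We determine the order of $2/3-a_d$, but not its exact value.

\section{Assumptions and Preliminaries}

\subsection{System model}
\begin{assumption}\label{as:net}
The mixing matrix $W$ is symmetric, doubly stochastic and supported on the graph and its diagonal, and $\beta:=\|W-\mathbf 1\mathbf 1^T/n\|<1$.
\end{assumption}

Agent $i$ holds the iterate $x^k_{(i)}$, and $\mathcal F_k$ denotes the history before the $k$th oracle call.

\begin{assumption}\label{as:noise}
The oracle returns $y^k_{(i)}=g^k_{(i)}+\xi^k_{(i)}$, where $g^k_{(i)}\in\partial f_i(x^k_{(i)})$ is $\mathcal F_k$-measurable, $\mathbb E[\xi^k_{(i)}|\mathcal F_k]=0$, and $\|y^k_{(i)}\|\le B$ in every realization.
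\end{assumption}

\begin{assumption}\label{as:max}
The sets $\mathcal C_i$ in~\eqref{eq:P} are finite, and each $\nabla f_{i,j}$ is $L$-Lipschitz.
\end{assumption}

This is the representation of~\cite[Assumption 3]{K} with finite index sets. We omit its further clause on active sets being constant on balls of a uniform radius, which fails already for $\max(x,0)$. In our example the active sets are locally constant outside a closed null set, which is the consequence drawn from that clause in~\cite{K}.

Let $\mathcal A_i(x)=\{j:f_{i,j}(x)=f_i(x)\}$. By~\cite[Section 2.3]{C}, the Clarke subdifferentials satisfy $\partial f_i(x)=\conv\{\nabla f_{i,j}(x):j\in\mathcal A_i(x)\}$ and $\partial F=\sum_i\partial f_i$. Also $f_i+\frac L2\|\cdot\|^2$ is convex, so for $p\in\partial f_i(x)$,
\begin{equation}\label{eq:wc}
f_i(\theta)\ge f_i(x)+\ip{p}{\theta-x}-\tfrac L2\|\theta-x\|^2 .
\end{equation}

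\begin{assumption}\label{as:cvx}
$F$ is convex and attains its minimum $F^*$ on a set $S$, whose affine hull has dimension $d$. On each bounded set, $F-F^*\ge\mu\dist(\cdot,S)^2$ for some $\mu>0$.
\end{assumption}

\subsection{Some Examples}
Convex sums of nonconvex costs arise, for instance, when agents split a convex cost into nonconvex parts for privacy~\cite{GV}. Our basic example is the identity
\begin{equation}\label{eq:id}
(z-\varphi)_++(-z-\varphi)_++\varphi=\max(|z|,\varphi),\qquad\varphi\ge0 .
\end{equation}
Take $\varphi=v^2$ and give the two rectified terms to different agents. If these agents are at $(v,z)=(\sqrt\delta,2\delta)$ and $(\sqrt\delta,-2\delta)$, both terms are positive, which happens at no single point. The gradients add up to $(-2\sqrt\delta,0)$, so the next step moves the mean away from the minimizer.

\section{Preliminaries and Algorithm}
The agents start at a common point and iterate
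\begin{equation}\label{eq:alg}
x^{k+1}_{(i)}=\sum_{j=1}^n\big(W_{ij}x^k_{(j)}-\gamma_kV_{ij}y^k_{(j)}\big).
\end{equation}
Here $V=I$ or $V=W$. Both forms of the step appear in~\cite{K}, and our results hold for either.

\begin{assumption}\label{as:step}
$\gamma_k=(k+k_0)^{-a}$, with $k_0\ge1$ and $1/2<a<1$.
\end{assumption}

Put $\alpha_k=\gamma_k/n$, $g^k=\sum_ig^k_{(i)}$ and $\xi^k=\sum_i\xi^k_{(i)}$. The mean iterate satisfies
\begin{equation}\label{eq:mean}
\bar x^{k+1}=\bar x^k-\alpha_k(g^k+\xi^k).
\end{equation}
The argument has four parts.
\begin{enumerate}
\item With finitely many pieces, $g^k$ is almost orthogonal to every long chord of $S$ that passes near $\bar x^k$.
\item A walk in a convex set that is slow along all such chords is slow overall. This gives the upper bound in~\eqref{eq:main}.
\item For the lower bound, we build a convex set with a route along its boundary that is sustained by small corners.
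\item Using~\eqref{eq:id}, zero mean noise steers the network along this route.
\end{enumerate}
The letters $c,C$ denote positive constants that may change from line to line.

\section{Convergence Analysis}

\subsection{Consensus}
\begin{lemma}\label{lem:cons}
Let $p\in\{0,1/2\}$. If $\|y^l_{(i)}\|\le B\gamma_l^p$ for all $i$ and all $l<k$, then $\|x^k_{(i)}-\bar x^k\|\le CB\gamma_k^{1+p}$, where $C$ depends only on $W$. The same holds for any block of coordinates.
\end{lemma}
\begin{proof}
Unrolling~\eqref{eq:alg} gives the bound $\sqrt nB\sum_{l<k}\beta^{k-1-l}\gamma_l^{1+p}$. Now use $\gamma_l\le(1+k-l)\gamma_k$.
\end{proof}

\subsection{The Bias Caused by Different Active Pieces}
In this subsection $x$ and $\theta$ lie in a fixed ball, on which the constants may depend. We take $\|x_{(i)}-x\|\le\delta\le1$, $g_{(i)}\in\partial f_i(x_{(i)})$ and $g=\sum_ig_{(i)}$.

\begin{lemma}\label{lem:fejer}
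For $\theta\in S$,
\begin{equation}\label{eq:fejer}
\ip{g}{x-\theta}\ge F(x)-F^*-C\big(\sqrt\delta\,\|x-\theta\|+\delta\big).
\end{equation}
\end{lemma}
\begin{proof}
Summing~\eqref{eq:wc} and using local Lipschitz continuity gives, for $x'$ in the ball,
\[
F(x')\ge F(x)+\ip{g}{x'-x}-C(\|x'-x\|^2+\delta).
\]
Take $x'=x+\lambda(\theta-x)$ with $\lambda=\min(1,\sqrt\delta/\|x-\theta\|)$. By convexity $F(x')-F(x)\le\lambda(F^*-F(x))$. Divide by $\lambda$.
\end{proof}

Inserting~\eqref{eq:fejer} into the usual supermartingale argument leaves the error $\sum_k\gamma_k^{3/2}$, which is finite only for $a>2/3$. To do better we use the finiteness of the $\mathcal C_i$.

\begin{lemma}\label{lem:kink}
Let $\Omega$ be a connected set of diameter at most $\sigma$, and let $u$ be a unit vector. Suppose $|\ip pu|\le\omega$ whenever $p\in\partial F(w)$ and $w\in\Omega$. Then for any $w_i\in\Omega$ and $p_i\in\partial f_i(w_i)$,
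\[
\Big|\sum_i\ip{p_i}{u}\Big|\le C(\omega+\sigma).
\]
\end{lemma}
\begin{proof}
Fix $w_0\in\Omega$ and an agent $i$, and put $b_j=\ip{\nabla f_{i,j}(w_0)}{u}$. By the sum rule, the interval $\ip{\partial f_i(w)}{u}$ has length at most $2\omega$ for $w\in\Omega$. Hence $|b_j-b_{j'}|\le2\omega+2L\sigma$ if $j$ and $j'$ are active at a common point of $\Omega$.

The finitely many sets $\{w\in\Omega:j\in\mathcal A_i(w)\}$ are closed in $\Omega$ and cover it. So the intersection graph of the nonempty ones is connected, and their $b_j$ differ by at most $|\mathcal C_i|(2\omega+2L\sigma)$. Thus $|\ip{p_i-p_i^0}{u}|\le C(\omega+\sigma)$ for any $p_i^0\in\partial f_i(w_0)$. Finally, $\sum_ip_i^0\in\partial F(w_0)$.
\end{proof}

\begin{lemma}\label{lem:chord}
Let $\varepsilon\le1/2$ and $\sqrt\delta\le\rho\le\varepsilon^3$. Suppose that $\|x-\theta\|\le\rho$ and $\theta\pm\rho\varepsilon^{-3}u\in S$ for a unit vector $u$. Then
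\[
|\ip gu|\le\frac{C\varepsilon}{\rho}\Lambda,\qquad\Lambda:=\ip{g}{x-\theta}+C_1\rho^2,
\]
for a suitable constant $C_1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fejer}, we can choose $C_1$ so that $\Lambda\ge F(x)-F^*+\rho^2$. Put $r=\theta-x$. For $|s|\le\rho/\varepsilon$, the point $x+\varepsilon^2r+su$ is a convex combination of $x$ and a point of $S$, so $F\le F^*+\Lambda$ there. Let $\Omega$ be the closed $\delta$-neighborhood of the shorter segment on which $|s|\le\varepsilon\rho$. For $w\in\Omega$ we have $F(w)\ge F^*$ and
\[
F\big(w\pm\tfrac{\rho}{2\varepsilon}u\big)\le F^*+\Lambda+C\delta\le F^*+C\Lambda .
\]
By convexity, Lemma~\ref{lem:kink} applies with $\omega=C\varepsilon\Lambda/\rho$ and $\sigma=4\varepsilon\rho$. Therefore
\[
\Phi(s):=\sum_if_i(x_{(i)}+\varepsilon^2r+su)
\]
is $(C\varepsilon\Lambda/\rho)$-Lipschitz on $|s|\le\varepsilon\rho$, and
\[
\Phi(\pm\varepsilon\rho)\le\Phi(0)+C\varepsilon^2\Lambda .
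\]
Let $\Phi_0=\sum_if_i(x_{(i)})$. Convexity of $f_i+\frac L2\|\cdot\|^2$ on the segment from $x_{(i)}$ to $x_{(i)}+r$ gives
\[
\Phi(0)\le\Phi_0+\varepsilon^2\big(F^*-F(x)+C\rho^2\big)\le\Phi_0+C\varepsilon^2\rho^2 .
\]
On the other hand,~\eqref{eq:wc} gives
\[
\Phi(\pm\varepsilon\rho)\ge\Phi_0+\varepsilon^2\ip gr\pm\varepsilon\rho\ip gu-C\varepsilon^2\rho^2 .
\]
Since $-\ip gr\le\Lambda$ and $\rho^2\le\Lambda$, the last three inequalities yield $\varepsilon\rho|\ip gu|\le C\varepsilon^2\Lambda$.
\end{proof}

\subsection{Walks in a Convex Set}
Let $\mathcal K\subset\R^d$ be closed and convex, with $d\ge1$, and let $N$ be a positive integer. We call a unit vector $u$ \emph{flat} at $z\in\mathcal K$ if both points $z\pm N^3u$ are within distance $1$ of $\mathcal K$.

\begin{lemma}\label{lem:walk}
Let $z_0,\dots,z_T\in\mathcal K$, with $T\le N^{20d+10}$ and $\|z_{t+1}-z_t\|\le1$. Suppose that whenever $u$ is flat at all of $z_s,\dots,z_t$,
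\begin{equation}\label{eq:slow}
|\ip{z_t-z_s}{u}|\le A\big((t-s)/N+N\big).
\end{equation}
If $N$ is large enough in terms of $d$, then $\|z_T-z_0\|\le CN^{20d+9}$, where $C$ depends only on $A$ and $d$.
\end{lemma}
\begin{proof}
By repeating the last point we may assume $T=N^{20d+10}$. Define the sets of approximate normals
\[
D_t=\{p:\|p\|\le1,\ \ip{p}{z-z_t}\le1\text{ for all }z\in\mathcal K\}.
\]
If $|\ip pu|\le N^{-3}$ on $D_t$, then $u$ is flat at $z_t$. Indeed, suppose $w=z_t\pm N^3u$ has distance $b>0$ from $\mathcal K$. Let $p$ be the unit vector pointing from the projection of $w$ to $w$, and let $h=\sup_{z\in\mathcal K}\ip{p}{z-z_t}\ge0$. Then $p/\max(1,h)\in D_t$, so $b+h=\ip{p}{w-z_t}\le\max(1,h)$ and $b\le1$.

For a convex body $Q$ with centroid $o$, write $Q'=(Q+o)/2$ and $w_Q(v)=\max_Q\ip\cdot v-\min_Q\ip\cdot v$. We use two facts:
\begin{align}
\max_Q\ip\cdot v-\ip pv&\ge\frac{w_Q(v)}{2(d+1)}&&(p\in Q'),\label{eq:cent}\\
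w_{\tilde Q}(v)&\le d\,\frac{\vol\tilde Q}{\vol Q}\,w_Q(v)&&(Q\subset\tilde Q).\label{eq:width}
\end{align}
The first follows from Minkowski's bound $\max_Q\ip\cdot v-\ip ov\ge w_Q(v)/(d+1)$~\cite{BF}. For the second, take $\|v\|=1$ and let $\sigma$ be the largest area of a section of $\tilde Q$ orthogonal to $v$. Then $\vol Q\le\sigma w_Q(v)$, while $\tilde Q$ contains a double cone of volume $\sigma w_{\tilde Q}(v)/d$.

Let $\kappa=1/(8d(d+1))$, and let $U$ be the ball of radius $\kappa N^{-6}$ about the origin. For an integer interval $I$ put
\[
Q_I=U+\conv\bigcup_{t\in I}D_t .
\]
This body contains $U$ and lies in the ball of radius $2$. Let $C_2=2^d(A+2/\kappa)$. We prove the following by induction on $l$.

\emph{If $I=[s,t]$ has length $N^{10l}$ and $\vol Q_I<N^{3l}\vol U$, then $\|z_t-z_s\|\le(A+lC_2)(t-s)/N$.}

For $l=2d+1$ and large $N$, the volume condition holds for $I=[0,T]$, so this proves the lemma. For $l=0$ there is nothing to prove.

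Let $l\ge1$, and cut $I$ into $N^{10}$ consecutive intervals of length $\tau=N^{10(l-1)}$. Traverse them from left to right. If the current interval $J$ has $\vol Q_J<N^{-3}\vol Q_I$, cross it using the induction hypothesis. Otherwise let $\tilde J$ be the last interval for which $Q_{\tilde J}'$ meets $Q_J'$, and \emph{jump} from the left end of $J$ to the right end of $\tilde J$. The sets $Q_J'$ at which jumps start are disjoint subsets of $Q_I$, each of volume at least $2^{-d}N^{-3}\vol Q_I$. So there are at most $2^dN^3$ jumps.

Let $v$ be the displacement of the walk over one jump, and put $b=2\tau+\kappa N^{-6}\|v\|$. By the definition of $D_t$, we have $\ip\cdot v\le b$ on $Q_J$ and $\ip\cdot v\ge-b$ on $Q_{\tilde J}$. Applying~\eqref{eq:cent} at a common point of $Q_J'$ and $Q'_{\tilde J}$ gives $w_{Q_J}(v)\le4(d+1)b$. Then~\eqref{eq:width} gives
\[
w_{Q_I}(v)\le N^3\tau/\kappa+\tfrac12N^{-3}\|v\| .
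\]
So either $\|v\|\le2N^6\tau/\kappa$, or $w_{Q_I}(v)\le N^{-3}\|v\|$. In the second case, since $0\in Q_I$, the direction of $v$ is flat throughout $I$, and~\eqref{eq:slow} applies. In both cases a jump of duration $\Delta$ satisfies
\[
\|v\|\le A\Delta/N+(A+2/\kappa)N^6\tau .
\]
Summed over all jumps, the last terms contribute at most $C_2N^9\tau=C_2(t-s)/N$. This completes the induction.
\end{proof}

\subsection{Convergence}
\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:net}--\ref{as:step} hold, and let
\[
a>\frac{20d+9}{30d+14}=\frac23-\frac1{90d+42}.
\]
Almost surely on the event that the iterates are bounded, all $x^k_{(i)}$ converge to one common point of $S$.
\end{theorem}
\begin{proof}
It suffices to fix $R$ and argue on the event that $\|\bar x^k\|\le R$ for all $k$. By Lemma~\ref{lem:cons} we may take $\delta=C\gamma_k$ at iteration $k$. For any $\theta$,~\eqref{eq:mean} gives
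\begin{multline}\label{eq:exp}
\|\bar x^{k+1}-\theta\|^2=\|\bar x^k-\theta\|^2\\
-2\alpha_k\ip{g^k+\xi^k}{\bar x^k-\theta}+O(\gamma_k^2).
\end{multline}

\emph{Step 1: distance to $S$.} Let $U_k=\dist(\bar x^k,S)^2/\gamma_k$ before the mean first leaves the ball of radius $R$, and $U_k=0$ from then on. Take $\theta$ in~\eqref{eq:exp} to be the projection of $\bar x^k$ on $S$. Lemma~\ref{lem:fejer}, quadratic growth and $\gamma_k/\gamma_{k+1}=1+o(\gamma_k)$ give, for large $k$,
\[
U_{k+1}\le(1-2c\gamma_k)U_k+C\gamma_k+\zeta_k,
\]
where $\mathbb E[\zeta_k|\mathcal F_k]=0$ and $\zeta_k^2\le C\gamma_kU_k$. For a small fixed $\lambda>0$, Hoeffding's lemma and Jensen's inequality show that $\ell_k=\log\mathbb Ee^{\lambda U_k}$ satisfies $\ell_{k+1}\le(1-c\gamma_k)\ell_k+C\gamma_k$. So $\ell_k$ is bounded. By Borel--Cantelli, almost surely for large $k$,
\begin{equation}\label{eq:dist}
\dist(\bar x^k,S)^2\le C\gamma_k\log k .
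\end{equation}
This settles $d=0$, so let $d\ge1$.

\emph{Step 2: short windows.} Let $K$ be a power of two, and put $\gamma=\gamma_K$ and $\rho=\sqrt\gamma\log K$. Cover $[K,2K]$ by consecutive windows of iterations, starting at $K$, each as short as possible subject to $\sum\alpha_k\ge1$. There are $O(K^{1-a})$ windows. Let $\theta_t$ be the projection on $S$ of the first mean iterate of window $t$.

By Azuma's inequality, a union bound and Borel--Cantelli, the following hold almost surely as $K\to\infty$, uniformly over the intervals concerned.
\begin{enumerate}
\item[(i)] On each interval contained in $[K,3K]$, we have $\|\sum\alpha_k\xi^k\|=o(\rho)(\sum\alpha_k)^{1/2}$.
\item[(ii)] In window $t$, all partial sums of $\alpha_k\ip{\xi^k}{\bar x^k-\theta_t}\mathbf 1\{\|\bar x^k-\theta_t\|\le\rho\}$ are $o(\rho^2)$.
\end{enumerate}
Sum~\eqref{eq:exp} with $\theta=\theta_t$, and use~\eqref{eq:fejer},~\eqref{eq:dist} and (ii). Induction on $k$ shows that $\|\bar x^k-\theta_t\|=o(\rho)$ throughout window $t$, up to and including the start of the next one. By (i), $G_t:=\sum\alpha_kg^k$, summed over the window, is then $o(\rho)$. Summing~\eqref{eq:exp} once more and using (i) and (ii), we obtain
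\begin{equation}\label{eq:avg}
\sum\alpha_k\ip{g^k}{\bar x^k-\theta}\le C\rho^2\quad\text{whenever }\|\theta-\theta_t\|\le\rho .
\end{equation}

\emph{Step 3: the walk.} Identify the affine hull of $S$ with $\R^d$, and put $\mathcal K=S/\rho$ and $z_t=\theta_t/\rho$. By Step 2, $\|z_{t+1}-z_t\|\le1$. Let $N$ be the least integer such that $N^{20d+10}$ is at least the number of windows. Then $N\to\infty$ and $\rho N^3\to0$.

Suppose that $u$ is flat at $z_t$. Then $S$ has a chord with endpoints within $\rho$ of $\theta_t\pm\rho N^3u$. Its midpoint $\theta$ is within $\rho$ of $\theta_t$, and its direction $u'$ is within $CN^{-3}$ of $u$. Lemma~\ref{lem:chord} applies at every iteration of the window, with $2\rho$ in place of $\rho$ and $\varepsilon=2/N$. Together with~\eqref{eq:avg} it gives $|\ip{G_t}{u'}|\le C\rho/N$, and hence $|\ip{G_t}{u}|\le C\rho/N$.

If $u$ is flat at $z_s,\dots,z_t$, we sum these bounds and use (i) and~\eqref{eq:dist} to get
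\[
|\ip{z_t-z_s}{u}|\le C(t-s)/N+\sqrt{t-s}+1 .
\]
This implies~\eqref{eq:slow}. Applying Lemma~\ref{lem:walk} to each initial part of the walk,
\begin{align*}
\max_{K\le k\le2K}\|\bar x^k-\bar x^K\|&\le C\rho N^{20d+9}\\
&\le CK^{-\frac a2+(1-a)\frac{20d+9}{20d+10}}\log K .
\end{align*}
The exponent is negative by the hypothesis on $a$, so these bounds are summable over the powers of two. Thus $\bar x^k$ converges. Its limit lies in $S$ by~\eqref{eq:dist}, and Lemma~\ref{lem:cons} finishes the proof.
\end{proof}

\section{Nonconvergence}
\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:net} hold with $\beta>0$, and let $q\ge2$ be an integer. There are costs on $\R^{4q}$ satisfying Assumptions~\ref{as:max} and~\ref{as:cvx} with $d=2q$, and with the following property. For every
\[
\frac12<a<\frac{2q}{3q+1}
\]
and all sufficiently large $k_0$, there are an initial point and an oracle satisfying Assumption~\ref{as:noise} such that, in every realization, the iterates are bounded and do not converge.
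\end{theorem}

In this section constants do not depend on $k_0$, and $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $k$.

\subsection{The Solution Set}
For $j\ge1$ and $N=2^j$, define spacings and grids by
\begin{gather*}
w_q=1/N,\qquad w_{l-1}=(8q+1)w_l/N,\\
E_l^j=\{iw_l:i\in\mathbb Z,\ |i|\le N\},\qquad1\le l\le q.
\end{gather*}
Write $\eta_j=w_1=(8q+1)^{q-1}N^{-q}$. Let
\[
\psi(s)=c_0\Big(\sqrt{1+s^2}+\sum_{j\ge1}\frac1{j^22^j}\sum_{l=1}^q\sum_{e\in E_l^j}|s-e|\Big).
\]
The grids are uniformly bounded and the weights are summable, so we can choose $c_0>0$ to make $\psi$ Lipschitz with constant $1/20$. The function $\psi$ is even and convex. The measure $\psi''$ dominates a positive multiple of Lebesgue measure on each bounded interval, and has an atom of mass at least $c/(j^2N)$ at each point of $E_l^j$.

Define $\varphi_\pm(s,h)$ as the minimum of
\[
\tfrac12(h'-h)^2+\tfrac12\big(s'-s\mp2(h'-h)\big)^2
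\]
over $h'\ge\psi(s')$. Each of these is half the squared distance to the epigraph of $\psi$ in a Euclidean norm. It is therefore convex and has a Lipschitz gradient.

\begin{lemma}\label{lem:plane}
Let $\eta>0$, and let $(\tilde s,\tilde h)$ be within $\eta/100$ of $(s,\psi(s)-\eta)$. At this point, $\varphi_\pm\le2\eta^2$ and $\|\nabla\varphi_\pm\|\le2\eta$. The parallelogram $[-1,1]\nabla\varphi_++[-1,1]\nabla\varphi_-$ contains
\[
\tfrac\eta2(p,-1)\ \text{ for all }p\in\partial\psi(s),\qquad\tfrac\eta2\big(\psi''([s-\eta,s+\eta]),0\big).
\]
\end{lemma}
\begin{proof}
The gradient of $\varphi_\pm$ is an outer normal at the minimizer $(s',h')$. It therefore equals $\lambda(p_\pm,-1)$, with $\lambda>0$ and $p_\pm\in\partial\psi(s')$. Comparing this with the derivative of the quadratic gives
\[
h'-\tilde h=\lambda(1\mp2p_\pm),\qquad s'-\tilde s=\lambda(\pm2-5p_\pm).
\]
Since $h'=\psi(s')$ and $\psi$ is $1/20$-Lipschitz, the depth $\psi(\tilde s)-\tilde h$ lies between $0.78\lambda$ and $1.22\lambda$. Hence $0.8\eta\le\lambda\le1.3\eta$, which gives the two bounds and also $\pm(s'-s)>\eta$. Thus $p_-\le p\le p_+$ and $p_+-p_-\ge\psi''([s-\eta,s+\eta])$. The first vector is a convex combination of the vectors $\frac\eta2(p_\pm,-1)$, and the second is a fraction of their difference.
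\end{proof}

We couple $q$ copies of this plane through a change of variables. For $s,h\in\R^q$, let
\[
M=I-\frac{\mathbf 1\mathbf 1^T}{2q},\qquad v=(M^{1/2}s,h)\in\R^{2q}.
\]
For $b=(l,\pm)$ let $\varphi_b(v)=\varphi_\pm(s_l,h_l)$, and put
\[
Z(v)=\sum_b[-1,1]\nabla\varphi_b(v).
\]
Let $X=\frac1{2q}\sum_ls_l$, so that $(Ms)_l=s_l-X$. A velocity $\dot v$ lies in $Z(v)$ if, for each $l$, the vector $(\dot s_l-\dot X,\dot h_l)$ lies in the parallelogram at $(s_l,h_l)$.

Define
\[
G(s)=\int_0^s(1+\psi'^2),\qquad Y_l=G(s_l)-X .
\]
Along a Lipschitz path with $h_l=\psi(s_l)-\eta$ and constant $\eta$, the chain rule gives, almost everywhere and with $p\in\partial\psi(s_l)$,
\begin{equation}\label{eq:vel}
(\dot s_l-\dot X,\dot h_l)=\dot Y_l\,(1,0)-p\,\dot s_l\,(p,-1).
\end{equation}
By Lemma~\ref{lem:plane} the second term is always available. The first is available at a useful speed when $s_l$ is near an atom of $\psi''$. The next lemma shows that $O(N)$ atoms suffice to travel a distance of order $N^q\eta_j$.

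\begin{lemma}\label{lem:route}
For every $j$ there is a path $s(\cdot)$ in $\R^q$, of length at most $C(q)$, from $0$ to a point with $s_q=1$, such that almost everywhere and for each $l$,
\[
\dot Y_l=0\quad\text{or}\quad\dist(s_l,E_l^j)\le\eta_j .
\]
\end{lemma}
\begin{proof}
We first treat $X$ as an independent variable. Call $l$ \emph{held} on a segment of a path if $s_l$ stays at a point of $E^j_l$, and \emph{free} if $Y_l$ is constant. Since $1\le G'\le2$ almost everywhere, a free coordinate moves in the direction of $X$, and no faster than $X$.

For $l=q+1,q,\dots,2$ we construct a path of $(X,s_l,\dots,s_q)$ starting at $0$. It has finitely many segments, on each of which every index from $l$ to $q$ is held or free, and it satisfies
\[
|r_l|\le Nw_{l-1},\qquad r_l:=2qX-\sum_{i\ge l}s_i .
\]
Along any such path, $|\dot r_l|\le2q|\dot X|$. For $l=q+1$, let $X$ increase from $0$ to $1/(2q)$.

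Given the path for $l+1$, follow it with $l$ held, initially at $s_l=0$. Whenever $r_{l+1}$ reaches $e=s_l\pm w_l$, which lies in $E^j_l$, pause and insert the following loop.
\begin{itemize}
\item Change $X$ by $G(e)-G(s_l)$ with $l$ free. This brings $s_l$ to $e$.
\item Return $X$ to its previous value with $l$ held.
\end{itemize}
The higher indices keep their current status during the loop, so they return to their previous values.

A loop adds at most $4w_l$ to the variation of $X$, and $r_{l+1}$ travels at least $w_l$ between loops. So the variation of $X$ grows by a factor of at most $8q+1$. Outside the loops $|r_l|=|r_{l+1}-s_l|\le w_l$. Inside them $|r_l|\le(8q+1)w_l=Nw_{l-1}$. This completes the construction.

At the stage $l=q$, the last loop brings $s_q$ to $1$, and later stages preserve this endpoint. Finally set $s_1=r_2$. Then $X=\frac1{2q}\sum_ls_l$. Also $|s_1|\le Nw_1$, so $s_1$ is always within $\eta_j$ of $E_1^j$.
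\end{proof}

Let $t_k=\sum_{l<k}\alpha_l$, and take $a$ as in Theorem~\ref{th:lower}.

\begin{lemma}\label{lem:ref}
For large $k_0$ there is a bounded Lipschitz path $v^*(t)$, $t\ge0$, on which $s_q$ takes the values $0$ and $1$ at arbitrarily large times, with the following property. For almost every $t\in[t_k,t_{k+1}]$ and every $v$ with $\|v-v^*(t)\|\le c\sqrt{\gamma_k}$:
\begin{enumerate}
\item $\varphi_b(v)\le2\gamma_k$ and $\|\nabla\varphi_b(v)\|\le C\sqrt{\gamma_k}$ for all $b$;
\item $Z(v)$ contains $8\dot v^*(t)$ and the ball of radius $c\gamma_k$ about the origin.
\end{enumerate}
The first statement holds for every $t\in[t_k,t_{k+1}]$.
\end{lemma}
\begin{proof}
The path has $h_l=\psi(s_l)-\eta(t)$ for all $l$. Let $\tau_j$ be the first $t_k$ with $\gamma_k<\eta_j^2$, and let $j_1$ be the least $j$ with $\eta_j^2\le\gamma_0$. Until time $\tau_{j_1}$, the path rests at $s=0$ and $\eta=\eta_{j_1+1}$. For $j>j_1$, it does the following during $[\tau_{j-1},\tau_j]$, with a small constant $c$.
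\begin{itemize}
\item At depth $\eta_j$, it follows the path of Lemma~\ref{lem:route} and retraces it, at speed $c\eta_j/(j^2N)$.
\item At $s=0$, it decreases $\eta$ to $\eta_{j+1}$ at speed $c\eta_j$, and then rests.
\end{itemize}
These moves take time $O(j^2N^{q+1})$. The available time $\tau_j-\tau_{j-1}$ has order $N^{2q(1-a)/a}$. Since $a<2q/(3q+1)$, this suffices once $k_0$, and with it $j_1$, is large.

By construction $c\gamma_k\le\eta(t)^2\le\gamma_k$ on $[t_k,t_{k+1}]$. Lemma~\ref{lem:plane} gives the first statement. It also gives the ball, because $\psi''([s-\eta,s+\eta])\ge c\eta$ for bounded $s$. During the round trip, $8\dot v^*\in Z(v)$ follows from~\eqref{eq:vel} and Lemmas~\ref{lem:plane} and~\ref{lem:route}. During the change of depth, it follows from Lemma~\ref{lem:plane} and $0\in\partial\psi(0)$.
\end{proof}

\subsection{The Costs and the Oracle}
Since $\beta>0$, the matrix $W$ has an eigenvector $\omega\perp\mathbf 1$ with eigenvalue $\lambda\ne0$. Then $V\omega=\lambda'\omega$ with $\lambda'\in\{1,\lambda\}$. Number the agents and scale $\omega$ so that $\omega_1>0>\omega_2$ and $\omega_1-\omega_2=2$. Put
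\[
H=5+\frac8{1-\beta},\qquad\pi=-\frac{H(1-\lambda)}{\lambda'}\,\omega .
\]
Add a variable $z_b$ for each of the $2q$ indices $b$, and define
\begin{align*}
f_1&=\sum_b\big[\pi_1z_b+(z_b-\varphi_b(v))_++\tfrac32\varphi_b(v)\big],\\
f_2&=\sum_b\big[\pi_2z_b+(-z_b-\varphi_b(v))_+\big],\\
f_i&=\sum_b\pi_iz_b\qquad(i\ge3).
\end{align*}
Assumption~\ref{as:max} holds, and by~\eqref{eq:id},
\[
F=\sum_b\big[\max(|z_b|,\varphi_b(v))+\tfrac12\varphi_b(v)\big].
\]
This function is convex. Its solution set is given by $z=0$ and $h_l\ge\psi(s_l)$ for all $l$. So Assumption~\ref{as:cvx} holds with $d=2q$.

The agents start at $(v,z)=(v^*(0),0)$. For $i=1,2$, let $\chi_{b,i}\in\{0,1\}$ indicate that the $b$th rectified term of agent $i$ is positive at that agent's iterate. The oracle uses $\chi_{b,i}$ as the derivative of the rectifier.

Divide the iterations into \emph{cycles} of length $P$, a large multiple of $100$ that depends only on $W$. At the first iteration of a cycle the oracle may \emph{kick} an index $b$. It then adds $\pm0.9P$, with an independent fair sign, to the $z_b$-component of the subgradient of agent $1$. There is no other noise. Any rule that chooses the kicks from the past gives martingale difference noise.

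For a given cycle, let $\gamma$ be its first step size. With sums taken over the cycle, put
\[
\Delta t=\sum_k\alpha_k,\qquad\kappa_b=\sum_k\alpha_k\big(\chi^k_{b,1}+\chi^k_{b,2}-\tfrac32\big).
\]

\begin{lemma}\label{lem:switch}
Let $P$, and then $k_0$, be large. Suppose $\varphi_b(v^k_{(i)})\le2\gamma_k$ for $i=1,2$ up to the end of a given cycle. In that cycle, $\kappa_b\le-\Delta t/4$ if $b$ is kicked, and $\kappa_b\ge\Delta t/4$ otherwise. Moreover, $|z^k_{b,(i)}|\le C\gamma$ for all agents.
\end{lemma}
\begin{proof}
We drop the index $b$. Let $R^k\in\R^n$ have entries $z^k_{(i)}-\bar z^k-\gamma_kH\omega_i$. By the choice of $\pi$, the update~\eqref{eq:alg} gives
\[
\|R^{k+1}\|\le\beta\|R^k\|+2\gamma_k+P\gamma_k\mathbf 1\{k\text{ starts a cycle}\}.
\]
Also $\|R^0\|\le P\gamma_0$, and $\beta\gamma_k/\gamma_{k+1}\le(1+\beta)/2$ for large $k_0$. Hence $\|R^k\|\le C\gamma_k$ always. Call an iteration \emph{late} if it comes after the first $P/100$ iterations of its cycle. For large $P$, late iterations satisfy $\|R^k\|\le8\gamma_k/(1-\beta)$.

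Within a cycle, put $\hat z=\bar z+\gamma H(\omega_1+\omega_2)/2$ and $\alpha=\gamma/n$. At late iterations,
\[
z_{(1)}-\hat z\in[4\gamma,2H\gamma],\qquad\hat z-z_{(2)}\in[4\gamma,2H\gamma].
\]
Thus $\chi_1=1$ if $\hat z\ge-\gamma$, and $\chi_2=1$ if $\hat z\le\gamma$. The two indicators are not both $1$ if $|\hat z|\ge2H\gamma$. Apart from the kick, $\hat z$ changes by $-\alpha_k(\chi_1-\chi_2)$ at each iteration. So a late iteration is of one of two types:
\begin{enumerate}
\item[(A)] both indicators are $1$, $|\hat z|<2H\gamma$, and $\hat z$ does not change;
\item[(B)] exactly one is $1$, and $|\hat z|$ decreases by $\alpha_k=(1-o(1))\alpha$.
\end{enumerate}

We show by induction that every cycle starts with $|\hat z|\le3H\gamma$, which is true of the first. Take $P\ge300Hn$, so that $3H\gamma\le0.01P\alpha$.

Without a kick, $|\hat z|\le0.02P\alpha$ at the first late iteration. So at least $0.96P$ iterations are of type (A). With a kick of either sign, $|\hat z|$ lies between $0.88P\alpha$ and $0.92P\alpha$ at that iteration. So at least $0.87P$ iterations are of type (B), and at least $0.05P$ are of type (A). In both cases the cycle ends with $|\hat z|<2H\gamma$. Updating $\gamma$ changes $\hat z$ by $o(\gamma)$, so the induction continues.

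The factor $\chi_1+\chi_2-\frac32$ equals $\frac12$ in type (A) and $-\frac12$ in type (B), and always lies in $[-\frac32,\frac12]$. The counts above therefore give the bounds on $\kappa_b$. The bounds on $\hat z$ and $R^k$ give the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
At the first iteration $k$ of a cycle, let $v=\bar v^k$ and $e=v-v^*(t_k)$. The oracle kicks $b$ exactly when $\ip{e}{\nabla\varphi_b(v)}>0$.

We prove by induction that $\|e\|\le\gamma^{3/4}$ at the start of each cycle, and that every $v^k_{(i)}$ lies in the neighborhood of $v^*(t_k)$ specified in Lemma~\ref{lem:ref}. Suppose this holds up to the start of some cycle.

As long as the second property holds, the $v$-components of the oracle outputs are $O(\sqrt{\gamma_k})$. By Lemma~\ref{lem:cons}, the $v^k_{(i)}$ then stay within $O(\gamma^{3/2})$ of $v$ during the cycle. The path $v^*$ also moves by $O(\gamma^{3/2})$. So $v$ and all these points are within $2\gamma^{3/4}=o(\sqrt\gamma)$ of $v^*(t)$ for every $t$ in the cycle. The second property therefore persists, and Lemma~\ref{lem:switch} applies.

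Since the $\nabla\varphi_b$ are Lipschitz, the displacement of the mean over the cycle is
\[
\Delta\bar v=\sum_b\kappa_b\nabla\varphi_b(v)+O(\gamma^{5/2}).
\]
Let $\sigma=\sum_b|\ip{e}{\nabla\varphi_b(v)}|$, which is the support function of $Z(v)$ at $e$. Lemma~\ref{lem:ref} gives $\sigma\ge c\gamma\|e\|$ and $|\ip{e}{\Delta v^*}|\le\sigma\Delta t/8$. Lemma~\ref{lem:switch} and the kicking rule give
\[
\ip{e}{\Delta\bar v}\le-\sigma\Delta t/4+O(\gamma^{5/2})\|e\| .
\]
Hence the error $e_+$ at the start of the next cycle satisfies $\|e_+-e\|\le C\gamma^{3/2}$ and
\[
\|e_+\|^2\le\|e\|^2-c\gamma^2\|e\|+C\gamma^3 .
\]
Over a cycle, $\gamma^{3/4}$ decreases by $O(\gamma^{3/4+1/a})$, which is $o(\gamma^2)$ because $a<2/3$. If $\|e\|\le\gamma^{3/4}/2$, the first bound closes the induction. Otherwise the second gives $\|e_+\|\le\|e\|-c\gamma^2$, which also closes it.

Thus $v^k_{(i)}-v^*(t_k)\to0$ and $z^k_{(i)}\to0$ for every sequence of signs. The iterates and the oracle outputs are uniformly bounded, so Assumption~\ref{as:noise} holds. The coordinate $s_q$ of every agent has both $0$ and $1$ as limit points.
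\end{proof}

\subsection{Properties of Limit Points}
In the example every limit point is a minimizer, in agreement with the conclusion of~\cite{K}. However, the proof of Lemma~\ref{lem:switch} shows that at least $5\%$ of the iterations of every cycle are of type (A). At each of them, $\mathcal A_i(x^k_{(i)})\ne\mathcal A_i(\bar x^k)$ for $i=1$ or $i=2$. So consensus does not make the frequency of different active pieces vanish.

\begin{corollary}
Under Assumptions~\ref{as:net}--\ref{as:step} with $\beta>0$, the critical exponent $a_d\in[1/2,1)$ satisfies~\eqref{eq:main} for every $d\ge1$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For $d\le3$ the lower bound is at most $1/2$. For $d\ge4$, apply Theorem~\ref{th:lower} with $q=\lfloor d/2\rfloor$, and note that
\[
\frac{2q}{3q+1}=\frac23-\frac2{9q+3}\ge\frac23-\frac4{9d-3}.\qedhere
\]
\end{proof}

\section{Conclusion}
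For convex sums of finite maxima with quadratic growth, the decentralized stochastic subgradient method can need faster decaying step sizes than its centralized counterpart if the iterates are to converge. In the worst case over bounded martingale difference noise, the critical exponent is below $2/3$ for every dimension $d$ of the solution set, and the gap has order $1/d$.

The constants in our two bounds on this gap differ by a factor of about $40$, and the exact value of $a_d$ remains open. Our example chooses the amplitude of the noise from the past, and we have not proved the lower bound for independent, identically distributed noise. The upper bound uses quadratic growth, and we make no claim for flatter objectives.

\end{document}
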